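\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\pp}{\mathrm{p}}
\newcommand{\po}{\mathrm{o}}
\newcommand{\counter}{\mathrm{c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\title{Attack--Defense Trees with Independent Players Translate Approximately into Games of Barely Subexponential Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An attack--defense tree can be converted into a game of linear size that preserves guaranteed success. We study how large the game must be to preserve the outcome of a random profile, with error probability $\eps$, for trees with $n$ leaves. If no action is repeated and all actions are chosen independently, the worst-case size is $2^{\Theta(n/\log(2+n/\log(1/\eps)))}$ for every $0<\eps\le n^{-3}$. For $\eps=1/20$ the exponent is $n/\log n$, up to a power of $\log\log n$. For arbitrary trees and independently randomizing players, size $2^{o(n)}$ suffices whenever $\eps=2^{-o(n)}$, while $2^{\Omega(n/\log n)}$ can be necessary for $\eps=1/20$. The size lower bounds also hold for games with chance moves and imperfect information.
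\end{abstract}

\section{Introduction}

An attack tree~\cite{Schneier,MO} breaks the goal of an attacker down into basic actions, using disjunctions and conjunctions. Attack--defense trees~\cite{KMRS} add a defender, whose countermeasures may be countered in turn. Once both parties have decided which actions to carry out, the tree determines who is successful.

Kordy, Mauw, Melissen and Schweitzer~\cite{KMMS} related these trees, written as \emph{attack--defense terms} (ADTerms), to two-player win--lose games in extensive form. They gave a translation of linear size in each direction, but with different guarantees. From games to terms, the outcome of every strategy profile is preserved (their Theorem~2). From terms to games, an assignment corresponds to a winning strategy exactly when it succeeds against \emph{all} opposing assignments (their Theorem~4). The second guarantee leaves open what happens when, for example, a partial attack meets a partial defense. The purpose of this paper is to determine the price of preserving such outcomes too.

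A game that does so is a two-party communication protocol for the term~\cite{KN}, and classical results on set disjointness settle the extreme cases. For terms with $n$ leaves, preserving every outcome can require $2^{\Omega(n)}$ leaves in the game. The same is true if a small constant error is allowed under a distribution that correlates the players~\cite{KS,Razborov}. However, an attacker and a defender who randomize privately are independent, and under independence disjointness becomes much easier. Babai, Frankl and Simon~\cite{BFS} showed that the logarithm of the size drops to about $\sqrt n$. Bottesch, Gavinsky and Klauck~\cite{BGK} determined how it depends on the mutual information between the players. Hunter, Milojevi\'c, Sudakov and Tomon~\cite{HMST} obtained the bound $O(\sqrt{n\log(1/\eps)})$ for independent players and error $\eps$.

These results concern one particular term. For general formulas without repeated variables, communication lower bounds are known for worst-case inputs~\cite{JKZ,GJ}. In the query model, the tribes formula is known to take $\Theta(n/\log n)$ queries on average (see~\cite{LWY}). We are not aware of an earlier $o(n)$ communication bound that covers all formulas under independent inputs.

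Our main contribution is such a bound, together with lower bounds showing that little more can be saved. For terms without repeated actions, and independently chosen actions, we determine the worst-case logarithm of the size up to a constant factor for every error $\eps\le n^{-3}$. At $\eps=n^{-3}$ it is $\Theta(n/\log n)$. For error $1/20$ we determine it up to a factor $O((\log\log n)^9)$. For arbitrary terms and arbitrary independent mixed assignments, we prove that size $2^{o(n)}$ suffices for every fixed error. In this last setting our upper and lower bounds do not match.

Section~\ref{sec:prelim} fixes the notions of term, game and translation. Section~\ref{sec:upper} constructs small games, and Section~\ref{sec:lower} shows that much smaller games must err. The proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the logarithm to base $2$, and $\log^* n$ for the number of times it must be applied to $n$ to reach a value at most $1$. Entropy is measured in bits. The binary entropy function $h$ satisfies the standard bound $h(q)\le2\sqrt{q(1-q)}$.

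\subsection{Attack--Defense Trees}

We use the terms of~\cite{KMMS}. There are two players, the proponent $\pp$ and the opponent $\po$, each with their own basic actions. The player other than $s$ is $-s$.

\begin{definition}
A basic action of player $s$ is an \emph{ADTerm} of type $s$. If $t_1,\dots,t_k$ have type $s$, where $k\ge1$, and $t'$ has type $-s$, then $\vee^s(t_1,\dots,t_k)$, $\wedge^s(t_1,\dots,t_k)$ and $\counter^s(t_1,t')$ are ADTerms of type $s$. The \emph{size} $|t|$ is the number of occurrences of basic actions in $t$. A term is \emph{linear} if no basic action occurs in it twice.
\end{definition}

A \emph{basic assignment} $\beta^s$ gives a truth value to each action of $s$, and a \emph{profile} is a pair $\beta=(\beta^\pp,\beta^\po)$. Terms are evaluated by reading $\vee^s$ as disjunction, $\wedge^s$ as conjunction, and $\counter^s(t_1,t')$ as ``$t_1$ and not $t'$''. Player $s$ is \emph{successful} in a term of type $s$ if the term is true. Otherwise $-s$ is successful.

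Pushing negations to the leaves and splitting gates gives a formula $F_t$ that is true exactly when $\pp$ is successful. It has $|t|$ leaves and binary $\vee$- and $\wedge$-gates, and each leaf is a bit known to one player. The word \emph{formula} will always mean a tree of this kind, and $|F|$ is its number of leaves. The \emph{controlling value} of a gate is $1$ for $\vee$ and $0$ for $\wedge$.

\begin{definition}
A distribution $\mu$ on profiles has \emph{independent players} if $\beta^\pp$ and $\beta^\po$ are independent. It has \emph{independent actions} if the values of all basic actions are mutually independent.
\end{definition}

The first condition describes an arbitrary pair of mixed assignments. The second is stronger, and amounts to giving each action its own probability.

\subsection{Games and Translations}

A \emph{game} is a finite tree in which the two players move alternately and each leaf names a winner. Its \emph{size} is its number of leaves. A strategy selects a child at every node of its player. Different occurrences of the same subgame count as different nodes.

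\begin{definition}
A \emph{translation} of $t$ consists of a game and, for each player, a map from that player's basic assignments to that player's strategies. It is \emph{correct on} $\beta$ if the resulting play is won by the player who is successful in $t$ under $\beta$. It is \emph{exact} if it is correct on all profiles.

We write $S_\eps(t,\mu)$ for the least size of a translation that is correct with probability at least $1-\eps$ under $\mu$. We write $H(t,\mu)$ for the least entropy, under $\mu$, of the leaf reached in an exact translation.
\end{definition}

Both the game and the maps may depend on $\mu$. We describe translations as \emph{protocols}, in which each move is a function of the mover's assignment and of the earlier moves. Merging consecutive moves of one player restores alternation without changing the leaves. Revealing all bits gives $S_0(t,\mu)\le2^{|t|}$ and $H(t,\mu)\le|t|$.

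The profiles that reach a given node form a \emph{rectangle}, that is, a product of two sets of basic assignments. Hence independent players remain independent when we condition on reaching that node.

\begin{example}
Let $t=\vee^\pp(\counter^\pp(a_1,d_1),\dots,\counter^\pp(a_m,d_m))$, which encodes set disjointness. The opponent is successful in each of the $2^m$ profiles with $a_i=d_i$ for all $i$. A rectangle that contains two of them also contains a profile in which some attack is not countered. So every exact translation has at least $2^{|t|/2}$ leaves.
\end{example}

\section{From ADTerms to Small Games}\label{sec:upper}

We first construct exact translations whose plays have low entropy. We then obtain small games by deleting unlikely plays.

For linear terms with independent actions, the players evaluate the children of each gate in a suitable order, and skip the second child if the first is controlling. Two effects save entropy. A subterm with a very predictable value is cheap to evaluate. If no subterm is very predictable, then many subterms are skipped. The following theorem shows that together these effects always save a logarithmic factor, whatever the shape of the term.

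\begin{theorem}\label{thm:linear}
Let $t$ be a linear ADTerm of size $n$, and let $\mu$ have independent actions. Then
\[
H(t,\mu)\le\frac{8n}{4+\ln n}.
\]
\end{theorem}

If only the players are independent, disjoint subterms may be strongly correlated, and this argument fails. What survives is that a long list of small subformulas can be searched cheaply. The lemma below uses the alternative between likely and cheap events that underlies the disjointness protocol of~\cite{BFS}.

\begin{lemma}\label{lem:search}
Let the players be independent, and let $b\ge2$. Let $G_1,\dots,G_k$ be formulas with at most $b$ leaves each, and let $c_1,\dots,c_k\in\{0,1\}$. There is a protocol of entropy at most $2^{13b}+k2^{-b}$ that evaluates $G_1,G_2,\dots$ in order, stopping at the first $i$ with $G_i=c_i$ if there is one.
\end{lemma}

We combine the lemma with the directional evaluation of formulas, as in Saks and Wigderson~\cite{SW}. Cut a formula into blocks, and consider evaluating it from left to right and from right to left. Either one of these orders skips a third of the formula, or a third of the formula is essentially a single gate, to which Lemma~\ref{lem:search} applies. This saving can be repeated inside the blocks.

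\begin{theorem}\label{thm:general}
Let $t$ be any ADTerm of size $n$, and let $\mu$ have independent players. Then $H(t,\mu)=O\bigl(n\,2^{-(\log^*n)/8}\bigr)$.
\end{theorem}

Applying these two theorems to many small subformulas in turn makes the information in a play sharply concentrated. This gives size bounds for the whole range of errors. Here and below we put
\[
\rho=2+\frac{n}{\log(1/\eps)}.
\]

\begin{theorem}\label{thm:size}
Let $|t|\le n$ and $0<\eps\le1/2$. The following hold with absolute implied constants.
\begin{enumerate}
\item If $t$ is linear and $\mu$ has independent actions, then $\log S_\eps(t,\mu)=O(n/\log\rho)$.
\item If $\mu$ has independent players, then $\log S_\eps(t,\mu)=O\bigl(n\,2^{-(\log^*\rho)/8}\bigr)$.
\end{enumerate}
\end{theorem}

In particular, size $2^{o(n)}$ suffices for independent players whenever $\eps=2^{-o(n)}$. It was shown in~\cite{BGK} that disjointness is maximally hard only if the players share a linear amount of information. A change of measure, also discussed there, now extends this to every term.

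\begin{corollary}\label{cor:mutual}
Fix $\eps>0$. Let $|t_n|\le n$, and suppose that the mutual information between $\beta^\pp$ and $\beta^\po$ under $\mu_n$ is $o(n)$. Then $S_\eps(t_n,\mu_n)=2^{o(n)}$.
\end{corollary}

\section{From Small Games to Errors}\label{sec:lower}

A translation of size $L$ partitions the profiles into at most $L$ rectangles, each labeled with a winner. This remains true for games with imperfect information. If there are chance moves, we can fix their results without increasing the error. Our lower bounds on size use only this partition, so they apply to these larger classes of games as well.

We follow the corruption method of~\cite{BFS,Razborov}, and show that large rectangles contain many errors. To apply it to nested terms, we need a form of corruption that is preserved by both kinds of gate.

\begin{definition}
Let $\mu=\mu^\pp\times\mu^\po$ be a distribution of full support on a finite set $X\times Y$. For $q\in[0,1]$ and $\kappa\ge0$, a function $f\colon X\times Y\to\{0,1\}$ is \emph{$(q,\kappa)$-robust} if
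\[
\Pr\nolimits_\alpha[f=1]\ge q-\kappa D(\alpha)
\]
for every distribution $\alpha=\alpha^\pp\times\alpha^\po$. Here $D(\alpha)=\E_\alpha\ln(\alpha/\mu)$.
\end{definition}

If $\alpha$ is $\mu$ conditioned on a rectangle $R$, then $D(\alpha)=\ln(1/\mu(R))$. The next lemma gives one way to obtain robust functions and two ways to combine them. Its first part uses the Hellinger distance, a familiar tool in this area~\cite{BJKS}.

\begin{lemma}\label{lem:robust}
In items 2 and 3, let $f_1,\dots,f_k$ be defined on separate, independent coordinates.
\begin{enumerate}
\item Let $q>0$. Suppose that some distribution $\nu$ on $f^{-1}(1)$ has marginals $\mu^\pp,\mu^\po$ and satisfies $q\nu\le\mu$. Then $f$ is $(q,2q)$-robust.
\item If each $f_i$ is $(q_i,\kappa)$-robust, then $\bigvee_if_i$ is $(1-\prod_i(1-q_i),\kappa)$-robust.
\item If each $f_i$ is $(q_i,\delta q_i)$-robust and $4k\delta\le1$, then $\bigwedge_if_i$ is $(q,11\delta q)$-robust, where $q=\prod_iq_i$.
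\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:size}
Let $f$ be $(1/2,\kappa)$-robust, with $\kappa>0$ and $\Pr_\mu[f=0]\ge1/3$. If a partition into $L$ labeled rectangles disagrees with $f$ with probability at most $1/15$, then $\ln L\ge1/(4\kappa)-2$.
\end{lemma}

For small errors, a simple scenario is already as hard as possible. The proponent must pass a number of stages, and each stage offers several attacks that can be countered.

\begin{theorem}\label{thm:small}
For all sufficiently large $n$ and all $0<\eps\le n^{-3}$, there is a linear term
\[
t=\mathop{\wedge^\pp}_{i\le m}\ \mathop{\vee^\pp}_{j\le\ell}\ \counter^\pp(a_{ij},d_{ij})
\]
of size at most $n$ such that $\log S_\eps(t,\mu)=\Omega(n/\log\rho)$ for the uniform distribution $\mu$. Moreover, some term of this form and of size at most $n$ has $H(t,\mu)=\Omega(n/\log n)$.
\end{theorem}

Constant error is more delicate. In the term above, a stage that fails tends to have unusually few attacks and unusually many defenses, so each player can privately identify the stages worth examining. To hide this information we use a term with five levels of refinement.

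If a player may correlate pairs of actions, the information is easy to hide. The resulting example is the exists-equal problem, studied by Sa\u{g}lam and Tardos~\cite{ST}. We include it as the second item below, for comparison with Theorem~\ref{thm:size}.

\begin{theorem}\label{thm:constant}
For all sufficiently large $n$, the following hold.
\begin{enumerate}
\item There are a linear term $t$ of size at most $n$ and a distribution $\mu$ with independent actions such that
\[
\log S_{1/20}(t,\mu)=\Omega\Bigl(\frac{n}{\log n\,(\log\log n)^9}\Bigr).
\]
\item There are a linear term $t$ of size at most $n$ and a distribution $\mu$ with independent players such that $\log S_{1/20}(t,\mu)=\Omega(n/\log n)$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:linear}, \ref{thm:size} and~\ref{thm:small} together give the following corollary.

\begin{corollary}
Over linear terms of size at most $n$ and distributions with independent actions, the supremum of $H(t,\mu)$ is $\Theta(n/\log n)$. For $0<\eps\le n^{-3}$, the maximum of $\log S_\eps(t,\mu)$ is $\Theta(n/\log\rho)$.
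\end{corollary}

\section{Conclusion}

The linear-size translation of~\cite{KMMS} from terms to games cannot be strengthened to preserve the outcomes of most profiles, even if all actions are independent and the game may use chance and imperfect information. Independence does always help: it brings the size down to $2^{o(n)}$ for every fixed error. But the saving of almost a square root in the exponent, known for disjointness, is special to that term. In the worst case only a polylogarithmic factor is saved. For linear terms with independent actions, we determined this factor up to a constant for all errors up to $n^{-3}$.

Two gaps remain at constant error. For linear terms with independent actions, we do not know whether some power of $\log\log n$ can really be saved. For independent players, the worst-case exponent lies between $\Omega(n/\log n)$ and $O(n\,2^{-(\log^*n)/8})$. We expect the lower bound to be closer to the truth.

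\appendix
\section{Appendix: proofs}

When protocols are run in succession, the total entropy is the sum of their expected conditional entropies. We use this chain rule without further comment. At a node of probability zero, the players simply reveal all bits.

\begin{proof}[Theorem~\ref{thm:linear}]
We use only protocols in which each move reveals a new leaf of $F_t$. There are finitely many of them, and their entropies are continuous in the leaf probabilities. So we may assume that these probabilities lie strictly between $0$ and $1$. For a subformula $G$, let $H(G)$ be the least entropy of such a protocol that evaluates $G$. Put
\[
u(G)=-\ln\Pr[G=1],\qquad v(G)=-\ln\Pr[G=0],
\]
and let $K(G)=(2+u(G))(2+v(G))H(G)$. If $G$ is a leaf, then $H(G)\le2e^{-u(G)/2}e^{-v(G)/2}$. Since $(2+x)e^{-x/2}\le2$ for $x\ge0$, we get $K(G)\le8$.

\emph{One gate.} Let $G=G_1\wedge G_2$. We write $u,v,H$ for the values at $G$, and $u_i,v_i,H_i$ for those at $G_i$. By independence, $u=u_1+u_2$. Evaluating one child, and then the other if necessary, gives
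\[
H\le H_1+e^{-u_1}H_2\qquad\text{and}\qquad H\le e^{-u_2}H_1+H_2.
\]
Average these inequalities with weights $(1+u_1)/(2+u)$ and $(1+u_2)/(2+u)$. After multiplication by $2+u$, the coefficient of $H_1$ is $1+u_1+(1+u_2)e^{-u_2}\le2+u_1$, and similarly for $H_2$. Hence
\begin{equation}\label{eq:gate}
K(G)\le\sum_{i=1,2}\frac{2+v}{2+v_i}\,K(G_i).
\end{equation}
Note that $u\ge u_i$ and $v\le v_i$. The odds $\omega=e^{u-v}=e^u-1$ satisfy $\omega=(1+\omega_1)(1+\omega_2)-1\ge\omega_1+\omega_2$. Therefore
\begin{equation}\label{eq:odds}
\sum_{i=1,2}e^{-|u-u_i|-|v-v_i|}=\frac{\omega_1+\omega_2}{\omega}\le1.
\end{equation}
For an $\vee$-gate, all these statements hold with $u$ and $v$ exchanged.

\emph{One path.} For a leaf $z$, let $z=G_0,G_1,\dots,G_d=F_t$ be its path to the root. Now write $u_j=u(G_j)$ and $v_j=v(G_j)$, and define
\begin{align*}
U_z&=(2+u_d)\prod_{j\,:\,u_{j-1}>u_j}\frac{2+u_{j-1}}{2+u_j},\\
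T_z&=\sum_{j=1}^d\bigl(|u_j-u_{j-1}|+|v_j-v_{j-1}|\bigr).
\end{align*}
Define $V_z$ in the same way as $U_z$, using $v$. Unfolding~\eqref{eq:gate} and~\eqref{eq:odds} from the root gives
\begin{equation}\label{eq:unfold}
H(F_t)\le\sum_z\frac8{U_zV_z}\qquad\text{and}\qquad\sum_ze^{-T_z}\le1.
\end{equation}

Let $A_j=u_d+\sum_{i>j}(u_{i-1}-u_i)_+$, where $x_+=\max(x,0)$. Then $A_j\ge u_j$. Let $P_j$ be the expression for $U_z$ with the product restricted to indices greater than $j$. We claim that $P_j\ge2+A_j$. This is an equality for $j=d$. Suppose that it holds for $j$. If $\Delta=u_{j-1}-u_j$ is positive, then
\[
P_{j-1}=P_j+\frac{\Delta P_j}{2+u_j}\ge P_j+\Delta\ge2+A_{j-1}.
\]
Otherwise neither side changes. This proves the claim, so $U_z\ge2+A_0$. Moreover,
\[
\sum_j|u_j-u_{j-1}|=2\sum_j(u_{j-1}-u_j)_++u_d-u_0\le2A_0.
\]
The same holds for $v$, with a quantity $A_0'$ in place of $A_0$. Hence $U_zV_z\ge4+2A_0+2A_0'\ge4+T_z$.

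\emph{All paths.} The function $x\mapsto1/(4-\ln x)$ is increasing and concave on $(0,1]$. Applying Jensen's inequality to the $n$ numbers $e^{-T_z}$ and using~\eqref{eq:unfold}, we obtain
\[
H(F_t)\le\sum_z\frac8{4+T_z}\le\frac{8n}{4+\ln n}.\eqno\squareforqed
\]
\end{proof}

\begin{proof}[Lemma~\ref{lem:search}]
Put $\delta=2^{-12b}$. At step $i$, all probabilities are conditional on the moves made so far. The players are independent under this conditioning.

If $\Pr[G_i=c_i]\ge\delta$, the players reveal all bits of $G_i$, at an entropy cost of at most $b$. Each such step ends the search with probability at least $\delta$. So the expected number of these steps is at most $1/\delta$, and together they cost at most $b2^{12b}\le2^{13b}$.

Suppose instead that $\Pr[G_i=c_i]<\delta$. Call a value of one player's vector of bits in $G_i$ \emph{rare} if its probability is at most $\sqrt\delta$. Both players say whether their value is rare. If neither is, the pair of values has probability greater than $\delta$, so $G_i\ne c_i$. Otherwise they reveal all bits of $G_i$. This happens with probability $\pi\le2\cdot2^b\sqrt\delta\le2^{-4b}$. The step therefore costs at most
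\[
h(\pi)+\pi b\le2^{1-2b}+b2^{-4b}\le2^{-b}.
\]
There are at most $k$ steps of this kind. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:general}]
Let $\mathcal A(b,\gamma)$ be the following statement: for every distribution with independent players, every formula $F$ with $|F|\ge b$ can be evaluated exactly with entropy at most $\gamma|F|$. We show, for $b\ge2$ and $B=2^{14b}$, that
\begin{equation}\label{eq:step}
\mathcal A(b,\gamma)\quad\text{implies}\quad\mathcal A\bigl(2^{14B},\ \tfrac23\gamma+4\cdot2^{-b}\bigr).
\end{equation}
Let $|F|=n\ge2^{14B}$. Call a node \emph{heavy} if its subformula has more than $B$ leaves. The maximal subformulas whose roots are not heavy are the \emph{blocks}. They partition the leaves of $F$. A block is \emph{tiny} if it has fewer than $b$ leaves.

\emph{Removing the tiny blocks.} The heavy nodes form a tree containing the root. Its lowest nodes have disjoint subformulas, so there are at most $n/B$ of them. Hence the heavy nodes can be partitioned into at most $n/B$ downward paths.

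For each path, list the tiny blocks whose parents lie on it, from top to bottom. Apply Lemma~\ref{lem:search} to this list, taking $c_i$ to be the controlling value of the parent of the $i$th block. If the search stops at some block, then the value of its parent is known, and all later blocks on the list lie below that parent. The total cost is at most
\[
(n/B)\,2^{13b}+n2^{-b}=2n2^{-b}.
\]
After substituting the known values and simplifying, we are left with a constant or with a formula $F'$ built from some of the blocks that are not tiny. In the first case we are done. In the second, we treat these blocks as the inputs of $F'$ and give each a weight equal to its size. Let $W\le n$ be the total weight. By $\mathcal A(b,\gamma)$, a block can be evaluated at any time at a cost of at most $\gamma$ times its weight.

Call a set of blocks \emph{flat} if the lowest common ancestors in $F'$ of its pairs of distinct members are all $\vee$-gates or all $\wedge$-gates.

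\emph{Case 1: some flat set $Q$ has weight at least $W/3$.} Evaluate all blocks outside $Q$, at a cost of at most $\frac23\gamma W$, and simplify. Each remaining gate is the lowest common ancestor of two members of $Q$. So what remains is a constant, or a disjunction or conjunction of blocks. By Lemma~\ref{lem:search} with $B$ in place of $b$, it can be evaluated at a cost of at most $2^{13B}+n2^{-B}\le2n2^{-b}$.

\emph{Case 2: every flat set has weight less than $W/3$.} Consider two recursive evaluations of $F'$, one from left to right and one from right to left. Both skip the second child of a gate if the first has the controlling value.

Fix a profile. If a block is evaluated in both orders, then no sibling of a node on its path to the root has a controlling value. Thus every node on this path has the same value as $F'$. At the lowest common ancestor of two such blocks, both children have the value of $F'$, and this value is not controlling. So that gate is $\wedge$ if $F'=1$, and $\vee$ if $F'=0$. The blocks evaluated in both orders therefore form a flat set.

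It follows that on every profile the weights evaluated in the two orders add up to at most $4W/3$. For one of the orders, the expected weight is at most $2W/3$, and the cost is at most $\frac23\gamma W$. This proves~\eqref{eq:step}.

\emph{Iteration.} Put $b_0=7$ and $b_{k+1}=2^{14\cdot2^{14b_k}}$. The statement $\mathcal A(b_0,1)$ is trivial. Since $b_k\ge7+k$, we have $4\cdot2^{-b_k}\le(3/4)^k/12$. So~\eqref{eq:step} gives $\mathcal A(b_k,(3/4)^k)$ for all $k$. Also $\log\log\log b_{k+1}\le b_k$, whence $\log^*b_k\le3k+3$. If $\log^*n\ge4$, we may therefore take $k=\lfloor(\log^*n-4)/3\rfloor$. The theorem follows because $(3/4)^{1/3}<2^{-1/8}$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:size}]
Let $b=\lfloor(n/(2\ln(1/\eps)))^{1/3}\rfloor$, so that $b\le n^{1/3}$. If $b<2$, then $\rho=O(1)$ and the trivial bound $2^n$ suffices. Assume that $b\ge2$. Then $b=\Theta(\rho^{1/3})$.

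We evaluate $F_t$ in rounds. While the current formula has at least $b$ leaves, choose a minimal subformula $G$ with $|G|\ge b$. Then $|G|<2b$. Evaluate $G$ by an exact protocol that reads only the bits of $G$, substitute its value, and simplify. When fewer than $b$ leaves remain, reveal them all. There are at most $r=\lceil n/b\rceil$ rounds, and we add empty rounds to make the number exactly $r$.

In the setting of item 1, the bits of $G$ are still mutually independent given the earlier rounds. In the setting of item 2, the players are still independent. By the proofs of Theorems~\ref{thm:linear} and~\ref{thm:general}, each round can thus be given conditional entropy at most $\eta$, where
\[
\eta=\frac{16b}{4+\ln b}\qquad\text{and}\qquad\eta=O\bigl(b\,2^{-(\log^*b)/8}\bigr),
\]
respectively.

A round has at most $2^{2b}$ possible transcripts. To a transcript of conditional probability $\pi>0$, assign the length $\lambda=1+\min(\log(1/\pi),2b)$. Given the earlier rounds, $\lambda$ lies in $[1,2b+1]$ and has mean at most $\eta+1$. Moreover $\sum2^{-\lambda}\le\frac12\sum(\pi+2^{-2b})\le1$, where the sums range over the transcripts of the round. By induction on the rounds, at most $2^{r(\eta+2)}$ histories of $r$ rounds have positive probability and total length at most $r(\eta+2)$. By the Azuma--Hoeffding inequality, all other histories together have probability at most
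\[
\exp\bigl(-r/(2b^2)\bigr)\le\exp\bigl(-n/(2b^3)\bigr)\le\eps.
\]
Keep only the leaves that extend the short histories, and the branches leading to them. A player who would choose a deleted branch chooses the first remaining one instead. Every play that ended in a retained leaf is unchanged, so
\[
\log S_\eps(t,\mu)\le r(\eta+2)+b\le(2\eta+5)\,n/b.
\]
Both items follow, since $\log b=\Theta(\log\rho)$ and $\log^*b\ge\log^*\rho-O(1)$. \qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:mutual}]
We may assume that $\eps\le1/2$. Let $\mu'$ be the product of the two marginals of $\mu=\mu_n$, let $\Lambda=\log(\mu/\mu')$, and let $J=\E_\mu\Lambda$ be the mutual information. Since $x\log(1/x)\le1$ on $(0,1]$, the negative part of $\Lambda$ has mean at most $1$. Hence $\E_\mu\Lambda_+\le J+1$. By Markov's inequality, $\Pr_\mu[\Lambda>T]\le\eps/2$ for $T=2(J+1)/\eps=o(n)$.

By Theorem~\ref{thm:size}, some translation of size $2^{o(n)}$ has error at most $2^{-T}\eps/2$ under $\mu'$. Its error under $\mu$ is at most $\eps/2+\eps/2$. \qed
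\end{proof}

\begin{proof}[Lemma~\ref{lem:robust}]
Let $\varphi(z)=z\ln z-z+1$, with $\varphi(0)=1$. For a nonnegative function $\Phi$, put $\Ent\Phi=\E\varphi(\Phi)-\varphi(\E\Phi)$. Expectations without a subscript are taken under $\mu$. If $\Phi(x)$ and $\Psi(y)$ are the densities of $\alpha^\pp$ and $\alpha^\po$, then $D(\alpha)=\Ent\Phi+\Ent\Psi$.

\emph{Item 1.} We have $\Pr_\alpha[f=1]\ge q\,\E_\nu[\Phi\Psi]\ge q\,(\E_\nu\sqrt{\Phi\Psi})^2$. Since $\nu$ has the marginals of $\mu$, and $(\sqrt z-1)^2\le\varphi(z)$,
\begin{align*}
\E_\nu\sqrt{\Phi\Psi}&=1-\tfrac12\E_\nu(\sqrt\Phi-\sqrt\Psi)^2\\
&\ge1-\E(\sqrt\Phi-1)^2-\E(\sqrt\Psi-1)^2\ \ge\ 1-D(\alpha).
\end{align*}
The claim follows from $((1-D)_+)^2\ge1-2D$.

\emph{Item 2.} Draw a profile from $\alpha$ and condition on the first $j-1$ coordinates of both players. The $j$th coordinates of the two players are then independent. Let $D_j$ be the divergence of their conditional distribution from the $j$th factor of $\mu$. The chain rule gives $\sum_j\E_\alpha D_j=D(\alpha)$. For $z_j=\Pr_\alpha[f_1=\dots=f_j=0]$, robustness of $f_j$ gives
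\[
z_j\le(1-q_j)z_{j-1}+\kappa\,\E_\alpha D_j.
\]
Hence $z_k\le\prod_j(1-q_j)+\kappa D(\alpha)$.

\emph{Item 3.} For $\lambda\ge0$, put $N_\lambda(\Phi)=(\E\Phi-\lambda\Ent\Phi)_+$. This is homogeneous of degree one in $\Phi$. From now on let $\lambda=2\delta$. For $x,y\in[0,1/2]$ we have $1-x-y\ge(1-2x)(1-2y)$. So robustness of $f_i$ implies, for all nonnegative $\Phi$ and $\Psi$,
\begin{equation}\label{eq:one}
\E[f_i\Phi\Psi]\ge q_i\,N_\lambda(\Phi)\,N_\lambda(\Psi).
\end{equation}
Put $\lambda_j=2\lambda(1+2\lambda)^j$. We prove by induction that any $j$ of the functions satisfy
\begin{equation}\label{eq:many}
\E[f_1\cdots f_j\,\Phi\Psi]\ge q_1\cdots q_j\,N_{\lambda_j}(\Phi)\,N_{\lambda_j}(\Psi).
\end{equation}
The case $j=1$ follows from~\eqref{eq:one}. For the induction step, we may assume that $\E\Phi=\E\Psi=1$. Let $\Phi_1(x_1)$ be the mean of $\Phi(x_1,\cdot)$, and let $\xi(x_1)=\Ent\Phi(x_1,\cdot)$. Then $\Ent\Phi=\Ent\Phi_1+\E\xi$. Put $\widetilde\Phi=(\Phi_1-\lambda_{j-1}\xi)_+$, and define $\widetilde\Psi$ likewise. Apply the induction hypothesis to coordinates $2,\dots,j$, and then~\eqref{eq:one} to the first coordinate. This bounds the left side of~\eqref{eq:many} from below by $q_1\cdots q_jN_\lambda(\widetilde\Phi)N_\lambda(\widetilde\Psi)$. By symmetry, it remains to show that $N_\lambda(\widetilde\Phi)\ge N_{\lambda_j}(\Phi)$.

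We use the inequality
\begin{equation}\label{eq:phi}
\varphi(z')\le2\varphi(z)+2(z-z')\qquad(0\le z'\le z).
\end{equation}
For $z'\ge1$ it holds because $\varphi$ increases on $[1,\infty)$. For $z'<1$ it suffices to consider $z\le1$. On $[0,1]$ we have $(1-z)^2/2\le\varphi(z)\le(1-z)^2$, so
\[
\varphi(z')\le(1-z')^2\le(1-z)^2+2(z-z')\le2\varphi(z)+2(z-z').
\]
Let $\Delta=1-\E\widetilde\Phi\le\lambda_{j-1}\E\xi$. By~\eqref{eq:phi}, $\Ent\widetilde\Phi\le\E\varphi(\widetilde\Phi)\le2\Ent\Phi_1+2\Delta$. Therefore
\[
\E\widetilde\Phi-\lambda\Ent\widetilde\Phi\ge1-(1+2\lambda)\Delta-2\lambda\Ent\Phi_1\ge1-\lambda_j\Ent\Phi.
\]
This proves~\eqref{eq:many}. Finally, $\lambda_k=4\delta(1+4\delta)^k\le4e\delta\le11\delta$. Item 3 follows by applying~\eqref{eq:many} to densities and using $(1-x)_+(1-y)_+\ge1-x-y$ for $x,y\ge0$. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:size}]
Let $z$ be the total probability of the rectangles labeled $0$. Then $z\ge1/3-1/15=4/15$. Summing over those of positive probability, and using robustness and Jensen's inequality, we get
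\[
\frac1{15}\ge\sum_R\mu(R)\Bigl(\frac12-\kappa\ln\frac1{\mu(R)}\Bigr)\ge z\Bigl(\frac12-\kappa\ln\frac Lz\Bigr).
\]
Thus $\kappa\ln(L/z)\ge1/4$. The claim follows since $\ln z\ge-2$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:small}]
Take $\ell=\lceil\frac52\log\rho\rceil+9$ and $m=\lfloor n/(2\ell)\rfloor$. For large $n$ we have $2\le\rho\le n$, so $\ell\ge12$ and $m=\Omega(n/\log\rho)$.

Let $f=1$ mean that the opponent is successful. Then $f=\bigvee_{i\le m}g_i$, where $g_i$ says that no $j$ has $a_{ij}=1$ and $d_{ij}=0$. The uniform distribution on the pairs of vectors with $a_{ij}=d_{ij}$ for all $j$ has uniform marginals and is supported on $g_i=1$. By Lemma~\ref{lem:robust}(1), each $g_i$ is $(2^{-\ell},2^{1-\ell})$-robust.

Condition $\mu$ on a nonempty rectangle $R$. Since the stages are independent under $\mu$, the divergences of the marginals on the $m$ stages add up to at most $\ln(1/\mu(R))$. Choosing the stage with the least divergence gives
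\begin{equation}\label{eq:corrupt}
\Pr[f=1\mid R]\ge2^{-\ell}\Bigl(1-\frac2m\ln\frac1{\mu(R)}\Bigr).
\end{equation}
Consider a translation with $L$ leaves and error at most $\eps$. By~\eqref{eq:corrupt}, the rectangles labeled $0$ with $\mu(R)\ge e^{-m/4}$ have total probability at most $2^{\ell+1}\eps$. Hence $P_0=\Pr[f=0]$ satisfies
\begin{equation}\label{eq:count}
P_0\le\eps+2^{\ell+1}\eps+Le^{-m/4}.
\end{equation}
We have $q=\Pr[g_i=1]=(3/4)^\ell\le1/(13\rho)\le1/26$, and $P_0=(1-q)^m\ge e^{-2mq}$. As $m\le n/24$, we obtain $2mq\le n/(156\rho)\le\log(1/\eps)/156$. So $P_0\ge\eps^{1/100}$.

On the other hand, $2^\ell\le2^{10}n^{5/2}\le2^{10}\eps^{-5/6}$. The first two terms on the right of~\eqref{eq:count} thus add up to at most $2^{12}\eps^{1/6}$. For large $n$ this is at most $P_0/2$. Consequently
\[
\ln L\ge m/4-2mq-\ln2\ge m/6-1.
\]

For the entropy bound, define $\ell$ and $m$ with $n$ in place of $\rho$. Then $2mq\le1/156$, so $P_0\ge1/2$. In an exact translation, \eqref{eq:corrupt} shows that every leaf with $f=0$ has probability at most $e^{-m/2}$. The entropy is therefore at least $m/4=\Omega(n/\log n)$. \qed
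\end{proof}

\begin{proof}[Theorem~\ref{thm:constant}]
\emph{Item 1.} Put $\theta=1-1/e$, $k=\lceil10\ln\ln n\rceil$, $w=k^8$ and $M=\lceil\theta^{-k}\rceil$. For large $n$ we have $(\ln n)^4\le M\le(\ln n)^5$. We build five terms of the proponent's type, using fresh actions for every copy.
\begin{itemize}
\item $f_1=\vee^\pp(\counter^\pp(a_1,d_1),\dots,\counter^\pp(a_w,d_w))$. Each $a_j$ is true with probability $k^{-4}$, and each $d_j$ is false with probability $k^{-4}$.
\item $f_2$ is the conjunction of $k$ copies of $f_1$.
\item $f_3$ is the disjunction of $M$ copies of $f_2$.
\item $f_4$ is the conjunction of $\ell$ copies of $f_3$.
\item $f_5$ is the disjunction of $m=\lceil1/q_4\rceil$ copies of $f_4$.
\end{itemize}
Here $q_i=\Pr[f_i=1]$, and all actions are independent. We have $q_1=\theta+O(1/w)$, $q_2=(1+o(1))/M$, $q_3=\theta+o(1)$ and $q_4=q_3^\ell$. Choose $\ell$ as large as possible subject to $|f_5|=2wkM\ell m\le n$. Increasing $\ell$ by one multiplies this size by a bounded factor. Hence $\ell=\Theta(\log n)$ and $|f_5|=\Theta(n)$, and so
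\begin{equation}\label{eq:Mm}
Mm=\Theta\Bigl(\frac n{wk\ell}\Bigr)=\Theta\Bigl(\frac n{\log n\,(\log\log n)^9}\Bigr).
\end{equation}

\emph{Conditioning.} Let $Z$ record, for every copy of $f_1$, the number of true attacks and the number of false defenses. Given $Z$, the players are independent, and so are the copies. Within a copy, each player's assignment is uniform among those with the recorded count.

Permuting the $w$ positions of a copy preserves its value, and acts transitively on each player's possible assignments. Thus conditioning further on $f_1=1$ changes neither player's marginal. The same is then true for $f_2=1$. By Lemma~\ref{lem:robust}(1), a copy of $f_2$ is $(Q_2,2Q_2)$-robust given $Z$, where $Q_i=\Pr[f_i=1\mid Z]$. This is also trivially true if $Q_2=0$.

\emph{Typical copies.} Call a copy of $f_1$ \emph{typical} if both its counts $x,y$ lie within $k^4(1\pm k^{-5/4})$. By the Chernoff bound, this fails with probability at most $4\exp(-k^{3/2}/3)$. For a typical copy,
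\[
1-Q_1=\prod_{i=0}^{y-1}\Bigl(1-\frac x{w-i}\Bigr)=\exp\Bigl(-\frac{xy}w+O(k^{-4})\Bigr)=\frac1e+O(k^{-5/4}).
\]
Call a copy of $f_2$, $f_3$ or $f_4$ typical if all copies of $f_1$ in it are. A copy of $f_4$ contains $kM\ell=e^{O(k)}$ copies of $f_1$, so it is typical with probability $1-o(1)$.

A typical copy of $f_2$ has $Q_2=(1+o(1))/M\le2/M$. By Lemma~\ref{lem:robust}(2), a typical copy of $f_3$ is $(Q_3,4/M)$-robust, and $Q_3=\theta+o(1)\ge1/2$. We may therefore apply Lemma~\ref{lem:robust}(3) with $\delta=8/M$, since $32\ell\le M$ for large $n$. It follows that a typical copy of $f_4$ is $(Q_4,88Q_4/M)$-robust.

\emph{Concentration.} We have
\[
\E Q_2^2\le(2/M)^2+4k\exp(-k^{3/2}/3)=O(M^{-2}).
\]
The variable $1-Q_3$ is a product of $M$ independent copies of $1-Q_2$. Since $x^M-y^M\le M(x-y)$ for $0\le y\le x\le1$, we get $\Var Q_3\le M\Var Q_2=O(1/M)$. Hence
\[
\E Q_4^2=(q_3^2+\Var Q_3)^\ell=(1+o(1))\,q_4^2,
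\]
whereas $\E Q_4=q_4$.

Call a copy of $f_4$ \emph{good} if it is typical and $Q_4\le2q_4$, and \emph{bad} otherwise. By Chebyshev's inequality, it is bad with probability $o(1)$. By the Cauchy--Schwarz inequality, $\E[Q_4\mathbf 1_{\mathrm{bad}}]=o(q_4)$. The sum of $Q_4$ over all $m$ copies has mean $1+o(1)$ and variance $o(1)$. Thus, with probability $1-o(1)$ over $Z$,
\[
\sum_{\text{good copies}}Q_4=1+o(1)\qquad\text{and}\qquad\sum_{\text{bad copies}}Q_4=o(1).
\]

\emph{The lower bound.} Fix such a value of $Z$. Since $q_4\to0$, the product of $1-Q_4$ over the good copies is $1/e+o(1)$. So $\Pr[f_5=0\mid Z]=1/e+o(1)\ge1/3$. Put $\kappa=176q_4/M$. Each good copy is $(Q_4,\kappa)$-robust, and each bad copy is trivially $(0,\kappa)$-robust. By Lemma~\ref{lem:robust}(2), $f_5$ is $(1/2,\kappa)$-robust given $Z$.

Now take a translation with $L$ leaves and error at most $1/20$. Since the values of $Z$ just considered have total probability $1-o(1)$, for one of them the conditional error is at most $1/15$. The rectangles of the translation remain rectangles after conditioning. Lemma~\ref{lem:size} gives $\ln L\ge M/(704q_4)-2=\Omega(Mm)$. Together with~\eqref{eq:Mm}, this proves item 1.

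\emph{Item 2.} Take the largest $\ell$ with $4\ell2^\ell\le n$, and put $m=2^\ell=\Omega(n/\log n)$. Let
\[
t=\mathop{\vee^\pp}_{i\le m}\ \mathop{\wedge^\pp}_{j\le\ell}\ \vee^\pp\bigl(\counter^\pp(a_{ij},d_{ij}),\counter^\pp(a'_{ij},d'_{ij})\bigr).
\]
Let the $a_{ij}$ and $d_{ij}$ be independent fair bits, and let $a'_{ij}$ and $d'_{ij}$ be their negations. The players are independent. The $i$th conjunction is true exactly when $a_{ij}\ne d_{ij}$ for all $j$. This event has probability $1/m$, and conditioning on it leaves both marginals uniform. By Lemma~\ref{lem:robust}(1) and~(2), $F_t$ is $(1/2,2/m)$-robust. For large $n$, it is false with probability $(1-1/m)^m\ge1/3$. Lemma~\ref{lem:size} gives $\ln S_{1/20}(t,\mu)\ge m/8-2$. \qed
\end{proof}

\end{document}
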